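# ESSENTIAL ASYMMETRY OF THE AUXILIARY OPERATOR AND CONVERGENCE OF THE AUXILIARY PROBLEM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Auxiliary Problem Principle is used to minimize a convex function over an infinite dimensional Hilbert space, with a strongly monotone and Lipschitz auxiliary operator which may be nonsymmetric. When this operator is linear, the worst-case error after $k$ iterations, relative to the squared initial distance to a solution, decreases with an exponent between $(1+\kappa_e^2)^{-1/2}$ and $(1+\kappa_e^2/2)^{-1/2}$. Here $\kappa_e$ is the *essential* norm of the normalized skew part. In particular, this error is $k^{-1+o(1)}$ if and only if the skew part is compact.

When the operator is possibly nonlinear, but continuously differentiable and weakly sequentially continuous, the whole sequence converges weakly for every coercive convex function if and only if the operator is a gradient.

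## 1. Introduction

Let $J$ be a proper, convex, lower semicontinuous (l.s.c.) function on a real Hilbert space $X$. To minimize $J$, one may derive $x^{k+1}$ from $x^k$ by solving

$$0\in\frac1\varepsilon\big(\Xi(x^{k+1})-\Xi(x^k)\big)+\partial J(x^{k+1}),\tag{1.1}$$

where

- $\Xi:X\to X$ is an auxiliary operator, called *symmetric* if it is the derivative of a function;
- $\varepsilon>0$ is a stepsize.

For $\Xi=I$, this is the proximal algorithm [17]. Its iterates converge weakly when a solution $x^\sharp$ exists, and its error is $O(\|x^0-x^\sharp\|^2/k)$ [14]. Other symmetric operators yield Cohen's Auxiliary Problem Principle [11] and the Bregman proximal algorithm [10].

Renaud and Cohen [16] allowed $\Xi$ to be nonsymmetric, which brings sequential decomposition into this framework. For a general monotone operator in place of $\partial J$, their theorem requires an inequality linking that operator to the nonsymmetric component of $\Xi$. For minimization, they found that no such link is needed [16, Proposition 3.1]: if $J$ is coercive and $\Xi$ has the Dunn property (cocoercivity) on bounded sets, the values converge to the minimum and all weak cluster points are solutions. That proposition gives neither a rate nor the convergence of the whole sequence.

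The map $x^k\mapsto x^{k+1}$ was later studied as a generalized resolvent [5] and as a warped resolvent [8]. Convergence for broad classes of nonsymmetric operators has been obtained by adding a projection step [8, 13] or a momentum term [15] to (1.1). The linking inequality was extended to Banach spaces in [9]. For sequential methods, $O(1/k)$ bounds are known with a constant that involves the radius of the initial level set [6].

This paper asks how much symmetry the unmodified algorithm needs in order to behave like the proximal algorithm for *every* convex $J$. The answer depends on the property considered.

For the rate exponent, with $\Xi$ linear and strongly monotone, *symmetry up to a compact operator* is necessary and sufficient to retain the value $1$. More precisely, we bound the exponent from both sides in terms of the distance from the normalized skew part to the compact operators (Theorems 4.2 and 4.3). A compact skew part, however large, does not affect the exponent. No coercivity is assumed. The two bounds do not coincide in the noncompact case, and the exact exponent is not determined there.

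For the convergence of the whole sequence in infinite dimension, *exact symmetry* is necessary and sufficient, among strongly monotone, Lipschitz, $C^1$ and weakly sequentially continuous operators (Theorem 3.1). A single point at which $\Xi'$ is nonsymmetric allows a smooth coercive counterexample. To our knowledge, neither characterization has appeared in the literature.

Several tools are borrowed. Orbits which escape weakly to infinitely many directions go back to Baillon [2]; Bauschke and Tung [4] recently built such orbits from a curve on the unit sphere. Those examples still converge weakly. Durand-Cartagena and Lemenant [12] construct a convex function from a prescribed descent curve. The smooth convex interpolation inequalities are those of [1, 18]. Our use of Ramsey's theorem is in the spirit of [7].

Section 2 collects basic facts. Section 3 deals with the whole sequence, and §4 with the rate and with an application to sequential relaxation. The proofs are in the appendices.

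## 2. Basic results

### 2.1. Standing assumption

**Assumption 2.1.** The operator $\Xi$ is strongly monotone and Lipschitz continuous over $X$.

This is assumed throughout. The operator $\Xi+\varepsilon\partial J$ is then maximal and strongly monotone, so (1.1) has a unique solution [3]. The inverse $\Theta=\Xi^{-1}$ also satisfies Assumption 2.1, and it is $C^1$ when $\Xi$ is. It also inherits weak sequential continuity: if $\xi_n\rightharpoonup\xi$, then $\{\Theta(\xi_n)\}$ is bounded and each of its weak cluster points $x$ satisfies $\Xi(x)=\xi$.

### 2.2. Changes of variables

Algorithm (1.1) keeps its form when one translates $x$, adds a constant to $\Xi$, or replaces $(\Xi,J)$ by

- $(R\,\Xi\,R,\ J\circ R)$, with $R$ linear, bounded, symmetric and strongly monotone;
- $(\Xi(\eta\,\cdot)/\eta,\ J(\eta\,\cdot)/\eta^2)$, with $\eta>0$.

Replacing $J$ by $\varepsilon J$, we take $\varepsilon=1$ in all proofs.

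### 2.3. Essential asymmetry

**Definition 2.2.** Let $\Xi$ be linear, with symmetric part $M$. Its normalized skew part is $S=M^{-1/2}(\Xi-M)M^{-1/2}$. Its *essential asymmetry* is
$$\kappa_e=\inf\{\|S-K\|:\ K\text{ compact}\}.$$

The choice $R=M^{-1/2}$ reduces $\Xi$ to $I+S$. One has $\kappa_e=0$ exactly when $\Xi-\Xi^*$ is compact. If $Q_E$ is the orthogonal projection onto $E^\perp$, then
$$\kappa_e=\inf\{\|Q_ESQ_E\|:\ \dim E<\infty\}.\tag{2.1}$$
Indeed, $S-Q_ESQ_E$ has finite rank, and $\|KQ_E\|$ can be made arbitrarily small when $K$ is compact.

### 2.4. Symmetric auxiliary operators

**Proposition 2.3** (Ref. [16]). *If $\Xi$ is symmetric and weakly sequentially continuous, and if $J$ has a minimizer, then $\{x^k\}$ converges weakly to a minimizer.*

This is [16, Theorem 3.4] with no nonsymmetric component. Its proof uses weak continuity only along sequences.

## 3. Convergence of the whole sequence

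**Theorem 3.1.** *Let $X$ be infinite dimensional, and let $\Xi$ be $C^1$ and weakly sequentially continuous. The following statements are equivalent:*

1. *$\Xi$ is symmetric;*
2. *$\{x^k\}$ converges weakly for every $x^0$ and every proper convex l.s.c. $J$ which has a minimizer;*
3. *$\{x^k\}$ converges weakly for every $x^0$ and every coercive convex $J$ with a Lipschitz derivative.*

*If $\Xi$ is not symmetric, then for every $L>0$ there are a point $x^0$ and a coercive convex $J$, with an $L$-Lipschitz derivative, such that the weak cluster points of $\{x^k\}$ form a nontrivial segment.*

**Remark 3.2.** In infinite dimension, the conclusion about cluster points in [16, Proposition 3.1] therefore cannot be upgraded to weak convergence for any nonsymmetric operator of this class. A smaller stepsize does not help, nor does a smaller skew part. The operator $I+\eta\langle\cdot,b_1\rangle b_2$, with $b_1,b_2$ orthonormal and $0<\eta<2$, is an example.

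Without coercivity, even boundedness is lost.

**Proposition 3.3.** *Let $X$ be infinite dimensional, and let $\Xi$ be linear and nonsymmetric. There are $a>0$, a point $x^0$, and a convex $J$ with a Lipschitz derivative and a minimizer, such that $\|x^k\|\asymp(\log k)^a$.*

Here $\asymp$ means that the ratio of the two sides stays between positive constants for large values of the variable. Both results are proved in Appendix B.

## 4. Convergence rate

In this section, $\Xi$ is linear.

### 4.1. Worst-case error

**Definition 4.1.** The worst-case error and its exponent are
$$W_k=\sup\frac{\varepsilon\big(J(x^k)-J(x^\sharp)\big)}{\|x^0-x^\sharp\|^2},\qquad p^\sharp=\sup\{p:\ W_k=O(k^{-p})\}.$$
The first supremum is over all proper convex l.s.c. $J$, all minimizers $x^\sharp$ of $J$, and all $x^0\ne x^\sharp$.

Restricting $J$ to coercive functions would not change $W_k$: one can add to $J$ the distance to a ball which contains $x^\sharp,x^0,\dots,x^k$.

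### 4.2. The role of the essential asymmetry

**Theorem 4.2.** *For every $p<(1+\kappa_e^2)^{-1/2}$, there is a constant $C$, depending only on $\Xi$ and $p$, with the following property. For every proper convex l.s.c. $J$ with a minimizer $x^\sharp$, every $x^0$ and every $k\ge1$,*
$$\varepsilon k\big(J(x^k)-J(x^\sharp)\big)+\|x^k-x^\sharp\|^2\le C\,k^{1-p}\,\|x^0-x^\sharp\|^2.$$

**Theorem 4.3.** *Suppose that $(1+\kappa_e^2/2)^{-1/2}<p<1$. There are a point $x^0$, and a convex $J$ with a Lipschitz derivative and a minimizer, such that*
$$J(x^k)-\min J\asymp k^{-p},\qquad\|x^k\|\asymp k^{(1-p)/2}.$$

**Corollary 4.4.** *If $X$ is infinite dimensional, then*
$$\frac1{\sqrt{1+\kappa_e^2}}\ \le\ p^\sharp\ \le\ \frac1{\sqrt{1+\kappa_e^2/2}}.$$
*Moreover,*

- *$W_k=k^{-1+o(1)}$ if and only if $\Xi-\Xi^*$ is compact;*
- *$W_k=O(1/k)$ if and only if $\Xi=\Xi^*$.*

The proofs are in Appendix C. The last statement shows that Theorem 4.2 cannot, in general, be extended to the limiting value of $p$.

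**Remark 4.5.** Theorem 4.2 implies that $\varepsilon(J(x^k)-J(y))\le Ck^{-p}\|x^0-y\|^2$ for every $y\in\operatorname{dom}J$. Indeed, as long as $J(x^k)>J(y)$, the iterates are also those of $\max(J,J(y))$, which $y$ minimizes. Thus $J(x^k)\to\inf J$, even if $J$ has no minimizer.

### 4.3. Sequential relaxation

Let $X=X_1\times\dots\times X_n$, and suppose that
$$J(x)=\sum_iJ_i(x_i)+\sum_{i<j}\langle x_i,H_{ij}x_j\rangle$$
is convex, where the $J_i$ are proper convex l.s.c. and the $H_{ij}$ are bounded linear operators. Let $U$ be the strictly upper triangular operator with blocks $H_{ij}$. As in [16, §3.1], Algorithm (1.1) with $\Xi=I-\varepsilon U$ performs a proximal minimization in each block in turn. Assumption 2.1 holds if $\varepsilon\|U+U^*\|<2$.

If the couplings $H_{ij}$ are compact, then $\kappa_e=0$. This is the case when the subsystems interact through finitely many scalar quantities. Theorem 4.2 then gives the rate $O(k^{-p})$ for every $p<1$, with no assumption on the level sets. The negative results above do not apply to this scheme, since they choose $J$ after $\Xi$.

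# Appendix: proof of technical results

Below, $c$ and $C$ denote positive constants which may change from line to line.

## Appendix A. From a curve to a convex function

In this appendix, $\Xi$ is $C^1$.

**Lemma A.1.** *Let $\xi(t)$ be a $C^2$ curve in $X$, defined for large $t$. Set $x=\Theta\circ\xi$, $g=-\dot\xi$ and*
$$f(t)=\int_t^\infty\langle\dot\xi,\dot x\rangle,\qquad D(s,t)=f(s)-f(t)-\langle g(t),x(s)-x(t)\rangle.$$
*Suppose that $0<f<\infty$ and that, for some $\lambda>1$ and all large $s,t$,*
$$t\|g(t)\|^2+t^3\|\dot g(t)\|^2\le Cf(t),\tag{A.1}$$
$$t^2\langle\dot g(t),\dot x(s)\rangle\ge cf(t)\quad\text{if }s/t\in[\lambda^{-2},\lambda^2],\tag{A.2}$$
$$D(s,t)\ge cf(\min(s,t))\quad\text{if }s/t\notin[\lambda^{-1},\lambda].\tag{A.3}$$
*Then, for every $L>0$, there are $k_0$ and a convex $J\ge0$ with an $L$-Lipschitz derivative such that $\{x(k)\}_{k\ge k_0}$ satisfies (1.1) and $J(x(k))/f(k)\to1$. If moreover, for large $t$,*
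$$\langle g(t),x(t)\rangle\ge(1+c)f(t),\tag{A.4}$$
*one can also require $J(0)=0$.*

*Proof.* Since $\|\dot x\|\le C\|g\|$, (A.1) gives $0\le-\dot f\le Cf/t$. Hence $f(s)\asymp f(t)$ when $s\asymp t$. Set
$$x_k=x(k),\qquad g_k=\int_{k-1}^kg,\qquad d_k=x_{k+1}-x_k,\qquad f_k=-\frac12\sum_{i\ge k}\langle g_i+g_{i+1},d_i\rangle,$$
and $\ell_j(y)=f_j+\langle g_j,y-x_j\rangle$. By (A.1), the $i$-th term of $f_k$ differs from $f(i)-f(i+1)$ by $O(f(i)/i^2)$. Therefore $f_k=f(k)+O(f(k)/k)$, and
$$\ell_j(y)=\int_{j-1}^j\big(f(t)+\langle g(t),y-x(t)\rangle\big)\,dt+O(f(j)/j),\tag{A.5}$$
with a remainder independent of $y$. We claim that, for $k_0$ large and $j,k\ge k_0$,
$$f_k-\ell_j(x_k)\ge\frac1{2L}\|g_k-g_j\|^2,\qquad f_k\ge\frac1{2L}\|g_k\|^2.\tag{A.6}$$
The second inequality follows from (A.1). For the first one, let $m=\min(j,k)$.

If $k/j\notin[\lambda^{-3/2},\lambda^{3/2}]$, then (A.3) and (A.5) bound the left-hand side from below by $cf(m)$. The right-hand side is $O(f(m)/m)$.

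Otherwise, write
$$f_k-\ell_j(x_k)=\pm\sum_{m\le i<\max(j,k)}\Big\langle\frac{g_i+g_{i+1}}2-g_j,\ d_i\Big\rangle,$$
where the sign is that of $k-j$. This is a combination of terms $\langle g_{l+1}-g_l,d_i\rangle$, with $l,i$ between $j$ and $k$, whose weights are nonnegative and sum to $(k-j)^2/2$. Each term is an average of values $\langle\dot g(t),\dot x(s)\rangle$ covered by (A.2). The combination is thus at least $c(k-j)^2f(m)/m^2$, whereas $\|g_k-g_j\|^2\le C(k-j)^2f(m)/m^3$. This proves (A.6).

Now define
$$J_0=\max\Big(0,\ \sup_{j\ge k_0}\Big(\ell_j+\frac{\|g_j\|^2}{2L}\Big)\Big),\qquad J(x)=\min_y\Big(J_0(y)+\frac L2\|x-y\|^2\Big).$$
At $y_k=x_k-g_k/L$, the $j$-th affine function takes the value
$$\ell_j(x_k)+\frac{\|g_j-g_k\|^2-\|g_k\|^2}{2L}.$$
By (A.6), this value is largest for $j=k$, where it is nonnegative. Hence $g_k\in\partial J_0(y_k)$. The Moreau envelope $J$ is convex, has an $L$-Lipschitz derivative, and satisfies $J(x_k)=f_k$ and $J'(x_k)=g_k=\Xi(x_{k-1})-\Xi(x_k)$.

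Finally, (A.4) and (A.5) give $\ell_j(0)\le-cf(j)$. Thus $J_0(0)=0$ for $k_0$ large, and so $J(0)=0$. □

The next lemma obtains these conditions by running a curve slowly.

**Lemma A.2.** *Let $0<b\le1$, and let $\gamma$ be a $C^2$ curve such that, for large $r$,*
$$\|\gamma'(r)\|\ge c_0r^{-b/2},\qquad\|\gamma'(r)\|+\|\gamma''(r)\|\le C_0r^{-b/2}.\tag{A.7}$$
*Set $y=\Theta\circ\gamma$. There is $\tau_0\in(0,1]$, depending only on $c_0$, $C_0$ and the constants in Assumption 2.1, with the following property. Suppose that, for some $\eta>0$ and all large $r$,*
$$\langle\gamma'(r),y(s)-y(r)\rangle\ge\eta r^{-b}\quad\text{whenever }s\ge r+\tau_0.\tag{A.8}$$
*Then $\xi(t)=\gamma(\beta^{-1}\log t)$ satisfies (A.1)–(A.3) for $\beta$ large. It also satisfies (A.4) if $\langle\gamma'(r),y(r)\rangle\le-\eta r^{-b}$ for large $r$.*

*Proof.* Assumption 2.1 gives $\|y'\|\le C\|\gamma'\|$ and $\langle\gamma',y'\rangle\ge c\|\gamma'\|^2$. By (A.7), one can choose $\tau_0$ such that $\langle\gamma'(r),y'(s)\rangle\ge cr^{-b}$ for $|s-r|\le2\tau_0$ and $r$ large.

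With $t=e^{\beta r}$ and $\beta\ge1$, one has
$$g=-\frac{\gamma'}{\beta t},\qquad\dot g=\frac{\gamma'-\gamma''/\beta}{\beta t^2},\qquad\dot x=\frac{y'}{\beta t},\qquad f\asymp\frac{r^{-b}}{\beta^2t},$$
where the constants in the last relation do not depend on $\beta$. This gives (A.1). For $\beta$ large, it also gives (A.2) with $\lambda=e^{\beta\tau_0}$, and the assertion about (A.4).

Let $t'=e^{\beta s}$ with $s\ge r+\tau_0$. Using (A.8) and then (A.7), one obtains
$$D(t',t)\ge-f(t)+\frac{\eta r^{-b}}{\beta t},\qquad D(t,t')\ge f(t)\Big(1-C\big(1+\beta(s-r)\big)e^{-\beta(s-r)}\Big).$$
Both quantities exceed $f(t)/2$ for $\beta$ large, which is (A.3). □

## Appendix B. Convergence of the whole sequence

*Proof of Theorem 3.1.* Proposition 2.3 shows that (1) implies (2), and (2) obviously implies (3). It remains to build the counterexample when $\Xi$ is not symmetric. In that case, $\Xi'$ is nonsymmetric at some point.

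We construct a curve $\gamma=u+z+w$ which satisfies (A.8). Its components play the following roles:

- $u$ describes small circles, on which the skew part produces a gain of order $1/r$;
- $z$ escapes weakly on the unit sphere, and offsets the loss caused by the later circles;
- $w$ oscillates slowly enough for the gain to absorb its contribution.

**Normalization.** By §2.2, we may assume that $\Theta(0)=0$ and $P:=\Theta'(0)=I+T$, with $T$ skew and nonzero. Choose orthonormal vectors $b_1,b_2,v$ with $\theta:=\langle b_1,Tb_2\rangle>0$, and let $E=\operatorname{span}(b_1,b_2)$.

Two parameters $\mu,\delta\in(0,1]$ will be fixed later. Dilations change neither $P$ nor the constants in Assumption 2.1. Since $\Theta$ is $C^1$, we may thus assume that $\Theta-P$ is $\delta$-Lipschitz on the ball of radius $\operatorname{Lip}(\Xi)+4$ centered at $0$. The constants $c,C$ below do not depend on $\mu$ or $\delta$, although the meaning of "large $r$" may.

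**Choice of an orthonormal sequence.** Let $\Omega=\{\Xi(\sigma v):|\sigma|\le1\}$, a compact set. We choose unit vectors $e_1,e_2,\dots$ inductively. Write $F_0=E$ and $F_m=E+\operatorname{span}(e_1,\dots,e_m)$, and let $\Pi_m$ be the orthogonal projection onto $F_m$. We require that $e_m$ be orthogonal to $v$, $F_{m-1}$ and $TF_{m-1}$. We also require, for all $\omega\in\Omega$ and all $\alpha,\alpha'$ of norm at most $2$,
$$|\langle e_m,\Theta(\omega+\alpha)\rangle|\le4^{-m}\quad\text{if }\alpha\in F_{m-1},\tag{B.1}$$
$$\big\|\Pi_m\big(\Theta(\omega+\alpha+\alpha')-\Theta(\omega+\alpha)\big)\big\|\le4^{-m}\quad\text{if }\alpha\in F_m,\ \alpha'\in\operatorname{span}(e_j)_{j>m}.\tag{B.2}$$

The points $\Theta(\omega+\alpha)$ in (B.1) form a compact set. It therefore suffices to take $e_m$ orthogonal to a finite $4^{-m}$-net of this set.

Once $e_m$ is chosen, the inequality in (B.2) holds for all $\alpha'$ of norm at most $2$ in some closed subspace of finite codimension. Otherwise, it would fail along pairwise orthogonal vectors $\alpha'_n$, which tend weakly to $0$, and along points $\omega_n+\alpha_n$ which converge strongly after extraction. This would contradict the weak sequential continuity of $\Theta$. All later $e_j$ are chosen in that subspace.

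Each stage imposes finitely many linear conditions, so the induction can be carried out.

**The curve.** Let $\chi$ be a $C^2$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[3,\infty)$, with $\chi'>0$ on $(0,3)$. Set
$$Z(r)=\sum_{i\ge1}\sqrt i\,\chi(r-i)\,e_i,\qquad z=\frac Z{\|Z\|},\qquad z_i=\langle z,e_i\rangle.$$
At most three coordinates of $Z$ are moving at any time. One has $\|Z\|\asymp r$, $\|Z'\|\asymp\sqrt r$ and $\|Z''\|\le C\sqrt r$. Moreover,
$$z'=\frac{Z'-\nu Z}{\|Z\|},\qquad\nu=\frac{\langle Z',Z\rangle}{\|Z\|^2},\qquad|\nu|+|\nu'|\le\frac Cr.$$
Hence $\|z'\|\asymp r^{-1/2}$ and $\|z''\|\le Cr^{-1/2}$.

The coordinates satisfy $0\le z_i(s)\le C\sqrt i/s$. The derivative $|z_i'(r)|$ is at most $C\sqrt i/r^2$ for $i\le r-3$, at most $Cr^{-1/2}$ for $r-3<i<r$, and zero for $i\ge r$. Consequently, for $s\ge r$,
$$\sum_i|z_i'(r)|\,z_i(s)\le\frac Cs,\qquad\sum_i4^{-i}|z_i'(r)|\le\frac C{r^2}.\tag{B.3}$$

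Only the moving coordinates contribute to the two scalar products in
$$\langle Z'(r),Z(s)-Z(r)\rangle\ge cr\min(1,s-r),\qquad0\le\langle Z(r),Z(s)-Z(r)\rangle\le Cr\min(1,s-r).$$
For the first inequality, use an index with $r-i\in[1,2]$. Since $Z'-\nu Z$ is orthogonal to $Z$, it follows that, for large $r$ and $s\ge r$,
$$\langle z'(r),z(s)\rangle\ge\frac{c\min(1,s-r)}s,\qquad\langle z'(r),z(r)\rangle=0.\tag{B.4}$$

Next, let $u(r)=\sqrt{\mu/r}\,(\cos r\;b_1+\sin r\;b_2)$. Then
$$\langle u'(r),Pu(r)\rangle=-\frac{\theta\mu}r+O(r^{-2}),\qquad|\langle u'(r),Pu(s)\rangle|\le\frac{C\mu}{\sqrt{rs}}.\tag{B.5}$$

Finally, let $\sigma(r)=\sin\log\log r$ and $w_0(r)=\Xi(\sigma(r)v)$. Let $w$ be the convolution of $w_0$ with a smooth probability density supported in $[-1,1]$. Then $w-w_0$, $w'$ and $w''$ are all $o(1/r)$.

The curve $\gamma=u+z+w$ is bounded. It satisfies (A.7) with $b=1$ and with constants independent of $\mu$ and $\delta$. This fixes $\tau_0$.

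**Verification of (A.8).** Set $y_0=\Theta(w_0+u+z)$, so that $y(s)-y_0(s)=o(1/s)$. We claim that, for large $s$,
$$|\langle e_i,y_0(s)\rangle-z_i(s)|\le\delta z_i(s)+2\cdot4^{-i},\qquad\big\|\Pi_0\big(y_0(s)-Pu(s)\big)\big\|\le\frac{C\delta}{\sqrt s}.\tag{B.6}$$

For the first inequality, remove the coordinates of $z$ beyond $i$ by (B.2). Removing $z_ie_i$ next lowers $\langle e_i,\Theta(\cdot)\rangle$ by $z_i$, up to an error $\delta z_i$. What is left is bounded by (B.1).

For the second one, remove the coordinates beyond $m=\lfloor\sqrt s\rfloor$ by (B.2), at a cost $4^{-m}=o(s^{-1/2})$. The remaining vector $\alpha=\Pi_m(u+z)$ has norm at most $Cs^{-1/2}$, and
$$\|\Theta(w_0+\alpha)-\sigma v-P\alpha\|\le\delta\|\alpha\|.$$
Since $\Pi_0v=0$ and $\Pi_0Pe_i=0$, the claim follows.

Combining (B.3) and (B.6), one obtains, uniformly in $s\ge r$,
$$\big|\langle\gamma'(r),y(s)\rangle-\langle z'(r),z(s)\rangle-\langle u'(r),Pu(s)\rangle\big|\le\frac{C\delta+o(1)}r.$$
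For $s\ge r+\tau_0$, (B.4) and (B.5) now yield
$$\begin{aligned}\langle\gamma'(r),y(s)-y(r)\rangle&\ge\frac{c\tau_0}s-\frac{C\mu}{\sqrt{rs}}+\frac{\theta\mu-C\delta-o(1)}r\\&\ge\frac1r\Big(\theta\mu-\frac{C^2\mu^2}{4c\tau_0}-C\delta-o(1)\Big).\end{aligned}$$
Choose $\mu$ small, and then $\delta$ small. Then (A.8) holds with $\eta=\theta\mu/2$.

**Conclusion.** Lemmas A.1 and A.2 provide a convex $J\ge0$ whose iterates are, up to a shift of the index, the points $y(\beta^{-1}\log k)$. The Lipschitz constant of $J'$ can be made arbitrarily small. To make $J$ coercive, add a small multiple of the squared distance to a ball which contains the iterates. This does not change them.

As $r\to\infty$, $\gamma(r)-w_0(r)$ tends weakly to $0$. Hence $y(r_n)\rightharpoonup\sigma^*v$ whenever $r_n\to\infty$ and $\sigma(r_n)\to\sigma^*$. The cluster points of $\sigma(\beta^{-1}\log k)$ fill $[-1,1]$. The weak cluster points of the iterates thus form the segment $[-v,v]$. □

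*Proof of Proposition 3.3.* Here $\Theta=P$. Keep $u$ and $z$ as above, and set
$$\gamma(r)=r^a\big(u(r)+z(r)\big),\qquad a=\theta\mu/4,$$
with $\mu$ so small that $a\le1/4$. Then (A.7) holds with $b=1-2a$ and with constants independent of $\mu$. By the choice of the $e_i$, one has $\langle e_i,Pe_j\rangle=\delta_{ij}$, and there are no cross terms between $u$ and $z$. Relations (B.4) and (B.5) give
$$\langle\gamma'(r),y(r)\rangle=r^{-b}\big(a-\theta\mu+o(1)\big).$$
For $s\ge r+\tau_0$ and $\varrho=r/s$, since $\langle z(r),z(s)\rangle\ge0$, they also give
$$\langle\gamma'(r),y(s)\rangle\ge r^{-b}\varrho^{1/2-a}\big(c\tau_0\sqrt\varrho-C\mu\big).$$
The right-hand side is negative only if $\sqrt\varrho\le C\mu/(c\tau_0)$. It is therefore always at least $-C\mu^{3/2}r^{-b}$.

For $\mu$ small, both conditions of Lemma A.2 hold with $\eta=\theta\mu/2$. Lemma A.1 yields $J$ with $\min J=J(0)=0$, and the iterates satisfy $\|x^k\|\asymp(\log k)^a$. □

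## Appendix C. Convergence rate

We normalize $\Xi=I+S$.

### C.1. Upper bound

**Lemma C.1.** *Let $S_0$ be a skew operator on a Hilbert space, with $\|S_0\|\le\kappa$. Set $\pi=(1+\kappa^2)^{-1/2}$ and $q=1-\pi$. On an interval $[s,t]\subset[1,\infty)$, let $z$ be a continuous, piecewise $C^1$ curve. Let $f$ be a piecewise $C^1$ function whose jumps are downward. Suppose that, almost everywhere,*
$$\dot f\le-\|\dot z\|^2,\qquad f+\langle(I+S_0)\dot z,z\rangle\le e,$$
*where $e\ge0$ is integrable. Then $V(\tau)=\tau f(\tau)+\frac12\|z(\tau)\|^2$ satisfies*
$$t^{-q}V(t)\le s^{-q}V(s)+\int_s^te.$$

*Proof.* Write $f=qf+\pi f$, and apply the second assumption to $\pi f$. This gives
$$\dot V\le f-\tau\|\dot z\|^2+\langle\dot z,z\rangle\le qf-\tau\|\dot z\|^2+\langle\dot z,qz+\pi S_0z\rangle+e.$$
Since $S_0z\perp z$, one has $\|qz+\pi S_0z\|^2\le(q^2+\pi^2\kappa^2)\|z\|^2=2q\|z\|^2$. Maximizing over $\dot z$ yields $\dot V\le qV/\tau+e$. The jumps of $V$ are downward, and the result follows. □

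*Proof of Theorem 4.2.* Assume that $x^\sharp=0$ and $J(0)=0$. We cut time into geometrically growing windows. We then show that the Lyapounov function can grow faster than $\kappa_e$ allows on only a bounded number of them. The idea is to use rescaled later windows as comparison points for the earlier ones.

**Interpolation.** Let $x(t)$ be the piecewise affine interpolation of $\{x^k\}$. For $t\in(k-1,k]$, set
$$f(t)=J(x^k)+(k-t)\|x^k-x^{k-1}\|^2.$$
The subgradient inequality at $x^k$ can be written as
$$f(t)+\langle\Xi\dot x(t),x(t)-y\rangle\le J(y)\qquad\forall y\in X.\tag{C.1}$$
One has $\dot f=-\|\dot x\|^2$. Taking $y=x^{k-1}$ shows that the jumps of $f$ are downward. By convexity, $J(x(t))\le f(s)$ whenever $t\ge s+1\ge2$.

Let $V(t)=tf(t)+\frac12\|x(t)\|^2$. For $y=0$, (C.1) gives $J(x^1)+\|x^1\|^2\le\|\Xi x^0\|\,\|x^1\|$. Together with Lemma C.1, applied with $S_0=S$ and $e=0$, this yields
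$$V(1)\le\tfrac12\|\Xi x^0\|^2,\qquad V(t)\le(t/s)\,V(s)\quad(1\le s\le t).\tag{C.2}$$
We may assume that $V(1)>0$.

**Windows.** Fix $\kappa>\kappa_e$ and $q=1-(1+\kappa^2)^{-1/2}$. By (2.1), $S=S_0+K$, where both terms are skew, $\|S_0\|\le\kappa$, and $K$ has finite rank. Fix an integer $m\ge1$, and set
$$\lambda=2^m,\qquad\Lambda=\big(2+(m+1)^2\big)\lambda^q,\qquad R_j^2=\max_{0\le i\le j}V(\lambda^i).$$
Call the index $j$ *bad* if $R_{j+1}^2>\Lambda R_j^2$. We claim that the number of bad indices is bounded by some $n_0$ which depends only on $\Xi$, $\kappa$ and $m$.

Granting this claim, (C.2) gives $R_j^2\le\lambda^{n_0}\Lambda^jV(1)$, and hence
$$V(t)\le\lambda^{n_0+1}\,t^{\log\Lambda/\log\lambda}\,V(1).$$
Since $\log\Lambda/\log\lambda\to q$ as $m\to\infty$, and since $\kappa>\kappa_e$ is arbitrary, the theorem follows.

To prove the claim, define on $[1,\lambda]$
$$y_j(t)=\frac{x(\lambda^jt)}{R_j},\qquad f_j(t)=\frac{\lambda^jf(\lambda^jt)}{R_j^2}.$$
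These functions satisfy $\dot f_j=-\|\dot y_j\|^2$ and
$$f_j(1)+\tfrac12\|y_j(1)\|^2\le1,\qquad\int_1^\lambda\|\dot y_j\|^2\le1,\qquad\|y_j(t)\|^2\le2\lambda.\tag{C.3}$$
If $j$ is bad, then
$$\lambda f_j(\lambda)+\tfrac12\|y_j(\lambda)\|^2>\Lambda.\tag{C.4}$$

Let $l>j$. Since $R_j\le R_l$ and $J(0)=0$, convexity gives
$$J\big(R_jy_l(t)\big)\le\frac{R_j}{R_l}J\big(x(\lambda^lt)\big)\le\frac{R_j}{R_l}f(\lambda^j).$$
Use $R_jy_l(t)$ as the point $y$ in (C.1), at time $\lambda^jt$. After rescaling, one obtains
$$f_j+\langle\Xi\dot y_j,y_j-y_l\rangle\le R_j/R_l.\tag{C.5}$$

**Selection.** Fix $\eta>0$ such that $\eta(\lambda+\sqrt\lambda+2\|\Xi\|)\le1$, and an integer $n\ge4\lambda^2/\eta^2$. If there are enough bad indices, one can select $2n$ of them such that, for all selected $j<l$:

- $R_j/R_l\le\eta$;
- $\sup_t\|K(y_j(t)-y_l(t))\|\le\eta$;
- the scalar products of $y_j$ and $y_l$ in $L^2(1,\lambda;X)$ all lie in one interval of length $\eta^2$.

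The first property is obtained by keeping sufficiently spaced bad indices, since $\Lambda\ge2$. For the second, (C.3) and the Arzelà–Ascoli theorem place all the functions $Ky_j$ in a fixed compact subset of $C([1,\lambda];\operatorname{ran}K)$, so the pigeonhole principle applies. The third follows from the finite Ramsey theorem, because these scalar products lie in $[-2\lambda^2,2\lambda^2]$. The number of bad indices needed for this selection does not depend on $J$ or $x^0$.

**Averaging.** Let $G$ consist of the first $n$ selected indices, and $G'$ of the last $n$. Let $\bar y$ and $\bar y'$ be the means of the $y_j$ over $G$ and $G'$, and let $\bar f$ be the mean of the $f_j$ over $G$. Expanding the square and using the third property gives
$$\|\bar y-\bar y'\|_{L^2}^2\le2\eta^2+8\lambda^2/n\le4\eta^2.$$

Equip $X^G$ with the mean of the scalar products, let operators act componentwise, and set
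$$Y=(y_j)_{j\in G},\qquad z=(y_j-\bar y)_{j\in G}.$$
Then $\|z\|\le\|Y\|$, $\|\dot z\|\le\|\dot Y\|$ and $\|Kz\|\le\eta$. Average (C.5) over $j\in G$ and $l\in G'$. Since the components of $z$ sum to zero, the result is
$$\bar f+\langle\Xi\dot z,z\rangle+\langle\Xi\dot{\bar y},\bar y-\bar y'\rangle\le\eta.$$
As $K$ is skew, $|\langle K\dot z,z\rangle|\le\eta\|\dot z\|$. Therefore
$$\bar f+\langle(I+S_0)\dot z,z\rangle\le e:=\eta+\eta\|\dot z\|+\|\Xi\|\,\|\dot{\bar y}\|\,\|\bar y-\bar y'\|.$$
By (C.3) and the choice of $\eta$, one has $\int_1^\lambda e\le1$.

The finite rank part has now disappeared, and Lemma C.1 gives $t\bar f(t)\le2t^q$ on $[1,\lambda]$. For $s=1,2,4,\dots,\lambda/2$, it follows that
$$\|Y(2s)-Y(s)\|^2\le s\int_s^{2s}\|\dot Y\|^2\le s\bar f(s)\le2\lambda^q.$$
Since $\|Y(1)\|^2\le2$, one gets $\frac12\|Y(\lambda)\|^2\le(m+1)^2\lambda^q$. Thus
$$\lambda\bar f(\lambda)+\tfrac12\|Y(\lambda)\|^2\le\Lambda,$$
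which contradicts the mean of (C.4) over $G$. The claim is proved. □

### C.2. Lower bound

*Proof of Theorem 4.3.* Choose $0<\kappa<\kappa_e$ such that $p^2(1+\kappa^2/2)>1$.

**A model subspace.** Let $E$ be finite dimensional. By (2.1), there are orthonormal vectors $u,v\in E^\perp$ with $\langle Su,v\rangle>\kappa$. Moving $v$ towards $-v$ on the unit sphere of $(E+\mathbb Ru)^\perp$, one can make this product equal to $\kappa$. Repeat this construction, with $E$ spanned by the vectors already chosen and their images under $S$.

The resulting pairs $(u_n,v_n)$ define a real linear isometry from the complex space $L^2(\mathbb R_+)$ into $X$: it maps $\phi_n$ to $u_n$ and $i\phi_n$ to $v_n$, where $\{\phi_n\}$ is an orthonormal basis. Under this isometry, the bilinear form $\langle\Xi\cdot,\cdot\rangle$ corresponds to $\operatorname{Re}\int(1+i\kappa)\phi\bar\psi$.

**A self-similar curve.** Set $a=(1-p)/2$, $\beta=p\kappa/4$ and $\nu=\kappa\beta$. Let $\zeta(\sigma)\in X$ be the image of the function $\omega\mapsto e^{-\omega/2+i\beta\omega\sigma}$. This curve is smooth, has unit norm and has bounded derivatives. Moreover,
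$$\langle\Xi\zeta(\sigma),\zeta(\sigma+\tau)\rangle=\operatorname{Re}\frac{1+i\kappa}{1+i\beta\tau}=\frac{1+\nu\tau}{N(\tau)}=:\Gamma(\tau),\qquad N(\tau)=1+\beta^2\tau^2.$$

We apply Lemma A.1 with $x(t)=t^a\zeta(\log t)$. Let $\psi=\Gamma'-a\Gamma$. Differentiation gives
$$\langle g(t),x(te^\tau)\rangle=t^{-p}e^{a\tau}\psi(\tau),\qquad f(t)=Ft^{-p},\qquad F=\frac{a^2+2\beta^2}p.$$
Condition (A.1) is immediate. The number $h=\psi(0)=\nu-a$ satisfies
$$4p(h-F)=p^2(1+\kappa^2/2)-1>0,$$
which gives (A.4). Furthermore, $D(te^\tau,t)=t^{-p}\Delta(\tau)$, where
$$\Delta(\tau)=e^{a\tau}\big(\Phi(\tau)-\psi(\tau)\big),\qquad\Phi(\tau)=(h-F)e^{-a\tau}+Fe^{-(a+p)\tau}.$$

**Positivity of $\Delta$.** The function $\Phi$ is positive and $\Phi''>0$. Its tangent at $0$ is $h-m\tau$, with $m=a\nu+2\beta^2$. On the other hand,
$$N\psi=h-a\nu\tau-2\beta^2\tau\Gamma=h-m\tau-\frac{2\beta^2\tau^2(\nu-\beta^2\tau)}N.$$
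For $\tau\le\nu/\beta^2$, the last expression shows that $\psi\le\max(0,h-m\tau)$. For $\tau>\nu/\beta^2$, one has $\beta^2\tau\Gamma\ge\nu$, and the middle expression gives $N\psi\le h-2\nu<0$.

Consequently, $\Delta(\tau)>0$ for $\tau\ne0$, while $\Delta(0)=\Delta'(0)=0$ and $\Delta''(0)>0$. In addition, $\Delta\ge h-F$ for large $\tau$, and $e^{p\tau}\Delta(\tau)\to F$ as $\tau\to-\infty$. These facts give (A.3) for every $\lambda>1$.

Finally,
$$t^{p+2}\langle\dot g(t),\dot x(s)\rangle=-t^{p+2}\,\partial_t\partial_sD(s,t)$$
is a continuous function of $s/t$, and it equals $\Delta''(0)$ at $s=t$. Hence (A.2) holds for $\lambda$ close to $1$.

Lemma A.1 yields $J$ with $\min J=J(0)=0$ and $J(x^k)\asymp k^{-p}$, and the iterates satisfy $\|x^k\|\asymp k^a$. □

### C.3. Proof of Corollary 4.4

For $J=\max(0,\langle\Xi x^0,\cdot\rangle/(2k))$, one has $x^k=x^0/2$. Hence $W_k\ge c/k$ and $p^\sharp\le1$. Together with Theorems 4.2 and 4.3, this proves the bounds on $p^\sharp$ and the statement about compactness.

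If $S=0$, Lemma C.1 with $\kappa=0$ shows that $V$ is nonincreasing, so $W_k=O(1/k)$.

If $S\ne0$, take $J$ and $\{x^k\}$ from Proposition 3.3, with $\min J=J(0)=0$. Since the sequence is unbounded, it is never stationary, and the values $J(x^k)$ are positive and strictly decreasing. Fix $m$. For a large even integer $n$, set
$$\ell=\frac{\langle\Xi x^m,\cdot\rangle}n,\qquad\tilde J=\max\big(0,\ \ell,\ J-J(x^m)+\ell(x^m)\big).$$
For $n$ large, the third function attains the maximum at $x^0,\dots,x^m$. Also $\ell(x^m)\le J(x^m)$, so by convexity $\ell$ attains the maximum on the segment $[0,x^m]$. In particular, $0$ minimizes $\tilde J$.

The iterates for $\tilde J$ are thus $x^0,\dots,x^m$, followed by the points $(1-i/n)x^m$ for $1\le i\le n$. At iteration $k=m+n/2$, the error is $\|x^m\|^2/(2n)$, and therefore
$$kW_k\ge\frac{\|x^m\|^2}{4\|x^0\|^2}.$$
The right-hand side is unbounded as $m\to\infty$. □
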